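# The computational price of model feedback in doubly robust dose-response estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An outcome regression augmented with an inverse generalized propensity score is doubly robust when the score is estimated first. This paper asks what the same protection costs when treatment and outcome are fitted jointly, as in maximum likelihood or conventional Bayesian analysis. We take a normal linear dose model with $p$ binary covariates. The working model is any homoscedastic normal joint likelihood that fits the null law and models the outcome on a fixed bounded dose range. Its mean functions, shared parameters and penalty are arbitrary. Suppose that its population fit has bias at most $\varepsilon$ for a stratum mean whenever the dose model is right and the true regression is bounded by $1/\varepsilon$. We prove that finding the fit is at least as hard as learning noisy parities of order $k\asymp\log(1/\varepsilon)/\log\log(1/\varepsilon)$. For $k\le\log p$ the cost is $p^{\Omega(k)}$, unconditionally in statistical queries, and in running time under the sparse parity conjecture. A regression that ignores the fitted score attains $p^{O(k)}$, whereas the two-step method has no bias and needs two least squares fits. For bounded responses and regular analytic propensity models, we also show that an unpenalized joint likelihood of any form or dimension is exactly robust only if its residuals are orthogonal to every inverse propensity score in the model.

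## 1 Introduction

Suppose that we observe independent copies of $(Y,D,X)$, where $Y$ is a response, $D$ a continuous treatment and $X$ a vector of covariates sufficient to control confounding. The dose-response function can be estimated from an outcome regression (OR) model for $\mathbb E(Y\mid D,X)$, or from a generalized propensity score (GPS) model for the density of $D$ given $X$. A doubly robust (DR) estimator is consistent when either model is right.

Graham, McCoy and Stephens (2015), following Scharfstein, Rotnitzky and Robins (1999), pursue this property within an ordinary regression. They add one inverse GPS covariate for each stratum of the dose, and note that standard likelihood methods then supply the required estimating equations. The GPS, however, is fitted beforehand and held fixed. If the two models are fitted together, a wrong OR model pulls the GPS away from the truth. This effect is called *model feedback* (Zigler et al., 2013). Cutting it (McCandless et al., 2010) means giving up inference from one likelihood and one prior, and several substitutes have been developed (Graham et al., 2016; Saarela et al., 2016; Stephens et al., 2023).

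The failure of particular joint models leaves open whether a better one would succeed. It would not have to be exactly robust, since a bias below the standard error is enough. It could have many parameters, share them between its two parts in any way, and use a penalty designed to offset the feedback.

We show that, for normal working likelihoods, such models exist but are expensive to fit. For a normal linear GPS with $p$ binary covariates, and under the conditions of Sections 2 and 3, the least cost of a joint fit with worst-case bias $\varepsilon$ is

$$p^{\,\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))}.$$

This holds while the exponent is at most $\log p$. The lower bound is unconditional for statistical query algorithms, and rests on the sparse parity conjecture for general algorithms. With $n$ polynomial in $p$, a bias of $n^{-1/2}$ is therefore out of reach in polynomial time. Up to a constant in the exponent, a joint fit does no better than a regression that never looks at the estimated GPS.

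Section two defines joint fitting and its bias. Section three proves the lower and upper bounds and relates them to earlier work. Section four treats exact robustness for general likelihoods, and section five concludes.

## 2 Mean potential outcomes and joint fitting

Let $X=(1,X_1,\dots,X_p)$, with the $X_j$ independent and uniform on $\{-1,1\}$. The GPS model is

$$\pi_\alpha(d\mid x)=\phi(d-\alpha^{\sf T}x),\qquad \alpha\in\mathcal A=\{\alpha:\|\alpha\|_1\le1\},$$

where $\phi$ is the standard normal density. We consider laws $P=(\alpha,m)$ under which this model is right, $\mathbb E(Y\mid D,X)=m(D,X)$ and $\mathrm{Var}(Y\mid D,X)=1$. A lower bound for this class applies to every larger class.

Under the usual identifying assumptions, the average potential outcome (APO) at dose $d$ is $\mathbb E\,m(d,X)$. Our estimand is its mean over the stratum $\mathcal D_q=[0,1]$,

$$\psi(m)=\int_0^1\mathbb E\,m(d,X)\,\mathrm dd .$$

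Write $I_q$ for the indicator of the stratum and $g(d)=e^{d^2/2}$. The inverse GPS covariate is

$$\kappa_\alpha(d,x)=\frac{I_q(d)}{\pi_\alpha(d\mid x)}=\sqrt{2\pi}\,I_q(d)\,g(d-\alpha^{\sf T}x).$$

It is less than 19, so overlap is not an issue. For any fitted regression $f$,

$$\psi(m)-\psi(f)=\mathbb E_P[\kappa_\alpha\,(m-f)].\tag{1}$$

The two-step method regresses $D$ on $X$ to find $\alpha$, and then includes $\kappa_\alpha$ in a least squares OR. In the population, its normal equations make (1) zero for every $m$.

A *joint model* is any collection of parameters $\theta=(r,\sigma,f,\tau)$, each specifying

$$D\mid X\sim\mathcal N\{r(X),\sigma^2\},\qquad Y\mid D,X\sim\mathcal N\{f(D,X),\tau^2\}.$$

The outcome likelihood is used on a region of common support $\mathcal C=[-L,L]$, with $L\ge1$. The choice $L=\log n$ includes every observed dose with probability tending to one. We allow a penalty $J(\theta)\ge0$ and a weight $\Lambda\ge1$ on the dose log-likelihood. Ordinary likelihood has $\Lambda=1$. Larger weights cut feedback partially, in the spirit of Carmona and Nicholls (2020).

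Up to a constant, the expected penalized negative log-likelihood is

$$R_P(\theta)=\Lambda\,\mathbb E\,\mathrm{kl}\{\alpha^{\sf T}X-r(X),\sigma\}+\mathbb E\big[1_{\mathcal C}(D)\,\mathrm{kl}(m-f,\tau)\big]+J(\theta),$$

where

$$\mathrm{kl}(u,v)=\frac{u^2}{2v^2}+\log v+\frac1{2v^2}-\frac12\ \ge0 .$$

Put $V(P)=\inf_\theta R_P(\theta)$, and call $\theta$ an *$\eta$-fit* if $R_P(\theta)\le V(P)+\eta$. Under standard conditions, joint maximum likelihood estimates and posterior draws are $\eta$-fits in large samples, with $J=0$ and the support of the prior as the model (Berk, 1966; Kleijn and van der Vaart, 2006). We measure bias in the way most favourable to the model,

$$b(P)=\lim_{\eta\downarrow0}\ \inf\{|\psi(f)-\psi(m)|:\theta\text{ is an }\eta\text{-fit}\}.$$

**Definition.** A joint model, with its penalty and weight, is *$\varepsilon$-robust* if $b(\alpha,m)\le\varepsilon$ whenever $\alpha\in\mathcal A$, $\|m\|_\infty\le1/\varepsilon$ and $V(\alpha,m)\le1/10$.

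This asks only for the GPS half of double robustness, and only at laws that the model already fits fairly well.

Since $\Pr(D\in\mathcal C)>0.47$ and $\mathrm{kl}(0,v)>0.31$ outside $[1/2,2]$, we have

$$R_P(\theta)\le1/8\quad\Longrightarrow\quad\sigma,\tau\in[1/2,2].\tag{2}$$

## 3 The cost of a doubly robust joint fit

### 3.1 Robust joint models must contain parities

For $S\subseteq\{1,\dots,p\}$ let $\chi_S(x)=\prod_{j\in S}x_j$ be the parity on $S$. We show that a robust model must fit a regression proportional to $\chi_S$ even when the dose is completely randomized, and so carries no information about $S$. The argument has three steps.

(i) Adding a multiple of $\kappa_\alpha$ to the true regression hardly changes $V$, because the derivative in that direction is proportional to the bias.

(ii) A small change in $\alpha$ hardly changes $V$, however large the regression has become.

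(iii) Alternating these moves along a short loop in $\alpha$ leads from the null law to a parity.

Throughout, $M=L+\sqrt\Lambda$.

**Lemma 1.** (Two moves). *Let the model be $\varepsilon$-robust and let $\alpha,\alpha'\in\mathcal A$.*

*(a) If $V(\alpha,m)+4\varepsilon|t|<1/10$, and $m$ and $m+t\kappa_\alpha$ are bounded by $1/\varepsilon$, then*
$$V(\alpha,m+t\kappa_\alpha)\le V(\alpha,m)+4\varepsilon|t|.$$

*(b) If $V(\alpha,m)\le1/10$ and $\delta=\|\alpha'-\alpha\|_1\le1/M$, then*
$$V(\alpha',m)\le V(\alpha,m)+3M\delta.$$

**Proof.** (a) By (1),

$$R_{(\alpha,m+u\kappa_\alpha)}(\theta)=R_{(\alpha,m)}(\theta)+\tau^{-2}\big[u\{\psi(m)-\psi(f)\}+\tfrac12u^2\,\mathbb E\kappa_\alpha^2\big].$$

Take a minimizing sequence whose absolute bias tends to $b(\alpha,m)$, and use (2). This gives

$$V(\alpha,m+u\kappa_\alpha)\le V(\alpha,m)+4\varepsilon|u|+2u^2\,\mathbb E\kappa_\alpha^2 .$$

Apply the inequality $N$ times with $u=t/N$. For large $N$ every intermediate law has $V\le1/10$ and a regression bounded by $1/\varepsilon$, so each application is valid. The quadratic terms total $O(1/N)$. Let $N\to\infty$.

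(b) Fix $\theta$ with $R_{(\alpha,m)}(\theta)\le1/8$. The dose term depends on $\alpha$ only through $A^2$, where

$$A=\{\Lambda/(2\sigma^2)\}^{1/2}\,\|\alpha^{\sf T}X-r(X)\|_{L^2}\le8^{-1/2}.$$

By (2), replacing $\alpha$ with $\alpha'$ increases $A$ by at most $\sqrt{2\Lambda}\,\delta$, and hence $A^2$ by at most $3\sqrt\Lambda\,\delta$.

The outcome term is the integral of a fixed nonnegative function against $\pi_\alpha$. On $\mathcal C$ we have $\pi_{\alpha'}\le e^{2L\delta}\pi_\alpha$, so this term increases by at most $(e^{2L\delta}-1)/8\le L\delta$. The penalty is unchanged. Take the infimum over $\theta$. ∎

A direct finite difference in the coordinates of $S$ would produce $\chi_S$ from $2^{|S|}$ propensity scores. The sharp exponent requires a much shorter loop, which the next identity supplies.

**Lemma 2.** (A parity from few inverse GPS covariates). *Let $k\ge2$ be even and $0<s\le1/(2k^2)$. There is a function $a:\mathbb R\to[0,1]$, depending only on $(k,s)$ and zero outside $[0,1]$, such that $a(d)\ge e^{-3k(1-d)}$ on $[0,1]$ and the following holds. For every $S$ of size $k$,*

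$$m_S(d,x):=\tfrac12a(d)\chi_S(x)=\sum_{\nu=1}^Nt_\nu\,\kappa_{\alpha_\nu}(d,x),$$

*with $N\le4k^3$, $\|\alpha_\nu\|_1\le2sk^2$ and $\sum_\nu|t_\nu|\le3s^{-k}$.*

**Proof.** Write $(z)_i=\prod_{j=1}^i(1-z^j)$. The Gaussian binomial coefficient $G_i(z)=(z)_k/\{(z)_i(z)_{k-i}\}$ is a polynomial of degree $i(k-i)$, with nonnegative coefficients summing to $\binom ki$. Put $e_i=i(i-1)/2+i(k-i)$ and define

$$\Gamma(z,y)=\sum_{i=0}^kz^{-e_i}G_i(z)\prod_{0\le j\le k,\ j\ne i}(y-z^j)=\sum_{u,v}c_{uv}z^uy^v .$$

The exponents satisfy $|u|\le k^2$ and $0\le v\le k$, so there are at most $4k^3$ terms. Also $\sum|c_{uv}|\le\sum_i\binom ki2^k=4^k$.

For $\ell\in\{0,\dots,k\}$, only the term $i=\ell$ survives at $y=z^\ell$. Since

$$\prod_{j\ne\ell}(z^\ell-z^j)=(-1)^\ell z^{e_\ell}(z)_\ell(z)_{k-\ell},$$

we obtain $\Gamma(z,z^\ell)=(-1)^\ell(z)_k$. Substitute for $z$ the operator that shifts the argument of a function by $s$, and apply both sides to $g$. As $k$ is even,

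$$\sum_{u,v}c_{uv}\,g\{d+s(u+v\ell)\}=(-1)^\ell h(d),\tag{3}$$

where

$$h(d)=\int_0^s\!\int_0^{2s}\!\!\cdots\!\int_0^{ks}g^{(k)}(d+y_1+\dots+y_k)\,\mathrm dy_k\cdots\mathrm dy_1 .$$

Take $\ell(x)=\sum_{j\in S}(1-x_j)/2$, so that $(-1)^{\ell(x)}=\chi_S(x)$. Define $\alpha_{uv}$ by $\alpha_{uv}^{\sf T}x=-s\{u+v\ell(x)\}$. Then $\|\alpha_{uv}\|_1\le s(|u|+vk)\le2sk^2$. Equation (3) is the required representation, with

$$a=I_q\,h/h(1),\qquad t_{uv}=c_{uv}/\{2\sqrt{2\pi}\,h(1)\}.$$

It remains to bound $h$. All derivatives of $g$ are nonnegative and increasing on $[0,\infty)$, and $g^{(k)}(0)\ge1$. Thus $h$ is increasing on $[0,1]$ and $h(1)\ge k!\,s^k$. This gives $\sum|t_{uv}|\le4^k/(5\,k!\,s^k)\le3s^{-k}$.

Since $g^{(k-1)}(0)=0$, we have $g^{(k-1)}(y)\le yg^{(k)}(y)$ for $y\ge0$. Hence, for $0\le y\le2$,

$$g^{(k+1)}(y)=yg^{(k)}(y)+kg^{(k-1)}(y)\le3k\,g^{(k)}(y).$$

So $h'\le3kh$ on $[0,1]$, which gives the lower bound on $a$. ∎

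**Theorem 1.** (Robustness forces parities). *Let $k$ be even with $2\le k\le p$, and put*

$$\eta=10^{-5}/k,\qquad s=(10^7Mk^6)^{-1}.$$

*Suppose that a joint model is $\varepsilon$-robust with $\varepsilon\le s^{k+1}$, and that it fits the null law in the sense that $V(0,0)\le\eta$. Then $V(0,m_S)\le2\eta$ for every $S$ of size $k$.*

**Proof.** Start at $(\alpha,m)=(0,0)$. For $\nu=1,\dots,N$ in turn, move $\alpha$ from $0$ to $\alpha_\nu$, add $t_\nu\kappa_{\alpha_\nu}$ to $m$, and move $\alpha$ back to $0$. By Lemma 2 the path ends at $(0,m_S)$. Every regression on it is bounded by $57s^{-k}\le1/\varepsilon$.

The increments in Lemma 1(b) total at most

$$3M\cdot2N\cdot2sk^2\le48Msk^5\le\eta/2 .$$

Those in Lemma 1(a) total at most $12\varepsilon s^{-k}\le12s\le\eta/2$. By induction along the path, $V$ never exceeds $2\eta<1/10$, so Lemma 1 applies at every move. ∎

Write $\varkappa=\log(1/\varepsilon)$ and suppose $\varkappa\ge1$. The condition $\varepsilon\le s^{k+1}$ holds whenever

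$$k+1\le\frac{\varkappa}{30\log(M\varkappa)}.\tag{4}$$

### 3.2 Lower bounds on the cost of fitting

In the *noisy $k$-parity problem* one observes pairs $(X,W)$, where $W=\chi_S(X)$ with probability $3/4$ and $W=-\chi_S(X)$ otherwise. The task is to find the set $S$ of size $k$. The best known algorithms take time $p^{\Theta(k)}$ (Valiant, 2015). The *sparse parity conjecture* says that time $p^{\Omega(k)}$ is necessary. We use it only for $k\le\log p$.

A *statistical query* algorithm (Kearns, 1998) sees the data only through expectations of functions with values in $[-1,1]$. It chooses the functions adaptively, and each answer may be wrong by a tolerance $\xi$. This is the usual abstraction of methods driven by sample averages, such as scores and log-likelihood differences. We define the cost of $q$ queries as $q/\xi^2$.

A *fitting algorithm* returns an $\eta$-fit with probability at least $1/2$. Its running time counts arithmetic operations, including those needed to read the sample and to evaluate the returned $f$ at a point. The algorithm may be tailored to the model, and it need only succeed at laws with $\alpha=0$, $\|m\|_\infty\le1/2$ and $V\le2\eta$.

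**Theorem 2.** (The price of feedback). *Under the conditions of Theorem 1:*

*(a) a fitting algorithm with running time $T$ solves the noisy $k$-parity problem, with probability at least $1/3$, in time $T\cdot p^{O(1)}$;*

*(b) every statistical query fitting algorithm has cost at least $2\binom pk-4$.*

**Proof.** (a) Given a pair $(X,W)$, draw independent standard normal variables $D$ and $U$, and set

$$Y=a(D)W+\{1-\tfrac34a(D)^2\}^{1/2}U .$$

This does not require knowledge of $S$, and (3) evaluates $a$ with polynomially many operations. The resulting law has $\alpha=0$, regression $m_S$ and conditional variance one. By Theorem 1 an $\eta$-fit has $R\le3\eta$, so (2) gives

$$\mathbb E[1_{\mathcal C}(D)(f-m_S)^2]\le24\eta .$$

Let $D^*$ be uniform on $[1-1/(6k),1]$ and independent of $X$. On this interval $|m_S|\ge\frac12e^{-1/2}>0.3$. Therefore

$$\Pr\{\operatorname{sign}f(D^*,X)\ne\chi_S(X)\}\le\frac{6k}{0.09\,\phi(1)}\cdot24\eta<0.07.\tag{5}$$

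Flipping $X_j$ changes $\chi_S(X)$ exactly when $j\in S$. Comparing the signs of $f$ before and after the flip thus decides whether $j\in S$, with error probability below $0.14$. A majority vote over $O(\log p)$ repetitions for each $j$ recovers $S$ with probability at least $2/3$.

(b) Let $\mathbb E_*$ denote expectation when $W$ in this construction is a fair sign independent of $X$. Relative to that law, $(X,W)$ has density $1+W\chi_S(X)/2$. For a query $\varphi$, put $\bar\varphi(x)=\mathbb E_*(W\varphi\mid X=x)$. Then

$$\mathbb E_S\varphi-\mathbb E_*\varphi=\tfrac12\mathbb E\{\bar\varphi(X)\chi_S(X)\}.$$

By Parseval's identity, this exceeds $\xi$ in absolute value for at most $1/(4\xi^2)$ sets $S$.

Answer each query with $\mathbb E_*\varphi$ whenever the tolerance permits, and fix the algorithm's random seed. For all but $q/(4\xi^2)$ sets $S$, the algorithm receives the same answers and returns the same $f$. This $f$ satisfies (5) for at most one $S$, because distinct parities disagree with probability $1/2$. Averaging over the seed and over $S$ gives $\frac12\binom pk\le q/(4\xi^2)+1$. ∎

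**Corollary 1.** (Root-$n$ bias). *Let $n$ be a fixed positive power of $p$, let $L\le\log n$, and put $\eta_p=10^{-5}/\log p$. Consider any sequence of $n^{-1/2}$-robust joint models with $V(0,0)\le\eta_p$. If $\Lambda$ is bounded, finding an $\eta_p$-fit has statistical query cost $p^{\Omega(\log n/\log\log n)}$. If $\Lambda=n^{o(1)}$, the cost still exceeds every fixed power of $p$. Under the sparse parity conjecture, both statements hold for running time.*

**Proof.** Take the largest even $k\le\log p$ satisfying (4). It is of order $\log n/\log\log n$ in the first case and tends to infinity in the second. Apply Theorem 2, using $\binom pk\ge(p/k)^k$. ∎

Within this class of models, a tractable robust procedure must therefore down-weight the outcome likelihood by a power of $n$.

### 3.3 Attaining the bound

The next result shows that the exponent has the right order, and that the obstacle is not a shortage of data. Both of its models use a linear dose mean and contain the null law at no penalty.

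**Theorem 3.** (Robust joint models exist). *Let $0<\varepsilon<1$.*

*(a) Choose $K\ge4$ with $7(e^2/K)^{K/2}\le\varepsilon$. Take $J=0$, and let $f$ range over the span of*

$$I_q(d)\,g(d)\,d^j\chi_A(x),\qquad 0\le j\le K,\quad|A|\le K .$$

*This model is $\varepsilon$-robust. An $\eta$-fit can be found at a cost, in time or statistical queries, that is polynomial in $(p+1)^K$, $\Lambda$, $1/\eta$ and $\mathbb EY^4$.*

*(b) Let $f$ range over finite sums $\sum_jc_j\kappa_{\gamma_j}$ with $\gamma_j\in\mathcal A$. Let $J$ be the infimum of $(\varepsilon/4)\sum_j|c_j|$ over such representations. This model is $\varepsilon$-robust. At laws with $V\le1/10$, an $\eta$-fit can be found from a sample whose size is polynomial in $\log p$, $1/\varepsilon$, $\Lambda$, $1/\eta$ and $\mathbb EY^4$.*

**Proof.** (a) For $d\in[0,1]$ and complex $|u|\le\sqrt K$, we have $|g(d-u)|\le e^{1+K}$. By Cauchy's estimates, the Taylor polynomial of degree $K$ in $u$ approximates $g(d-u)$ on $|u|\le1$ with error at most $e^{1+K}K^{-K/2}$. Setting $u=\alpha^{\sf T}x$ gives a member of the span that is uniformly within $\sqrt{2\pi}\,e\,(e^2/K)^{K/2}$ of $\kappa_\alpha$.

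The best $f$ is the least squares projection of $m$, so $m-f$ is orthogonal to this member. When $V\le1/10$, (2) gives $\mathbb E[1_{\mathcal C}(D)(m-f)^2]\le0.8$. By (1) and the Cauchy–Schwarz inequality, the bias is at most $7(e^2/K)^{K/2}$.

The fit consists of two least squares regressions and their residual variances. Replace the powers $d^j$ by orthonormal Legendre polynomials on $[0,1]$. The regressors are then bounded by $O(\sqrt K)$, and the eigenvalues of both Gram matrices lie between positive absolute constants. There are at most $(K+1)(p+1)^K$ outcome regressors. It therefore suffices to estimate polynomially many second moments to inverse polynomial accuracy. Sample means do this, and so do statistical queries after truncating $Y$ and $D$.

(b) Adding $t\kappa_\alpha$ to $f$ changes $R$ by at most

$$\tau^{-2}\big[t\{\psi(f)-\psi(m)\}+\tfrac12t^2\,\mathbb E\kappa_\alpha^2\big]+\varepsilon|t|/4 .$$

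Along a minimizing sequence, this cannot stay below a negative constant for any fixed $t$. Since $\tau^2\le4$ by (2), letting $t\to0$ from either side gives $b(P)\le\varepsilon$.

When $V\le1/10$, we may restrict the search to $\sum|c_j|\le1/\varepsilon$, $\sigma,\tau\in[1/2,2]$ and dose coefficients in $\mathcal A$. Each $\kappa_\gamma$ is a uniformly Lipschitz function of $\gamma^{\sf T}x$. By the contraction inequality (Ledoux and Talagrand, 1991), the restricted class of regressions has Rademacher complexity $O[\varepsilon^{-1}\{\log(2p)/n\}^{1/2}]$. It is also bounded by $19/\varepsilon$. Symmetrization and contraction then make the empirical criterion uniformly accurate to $\eta/2$ at the stated sample size. ∎

Adding the regressors of a linear working OR model, unpenalized, preserves both bias bounds and supplies the other half of double robustness.

In part (a) we can take $K=O(\varkappa/\log\varkappa)$, and $1/\varepsilon\le K^{K/2}$. Hence, for $K\le p$, bounded $\Lambda$, $\|m\|_\infty\le1/\varepsilon$ and errors with bounded fourth moment, the cost is $p^{O(K)}$. For bounded $L$ this matches Theorem 2 and (4), up to a constant in the exponent.

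### 3.4 Comparison with existing approaches

Robins and Ritov (1997) showed that inference which ignores the propensity score cannot be uniformly consistent over unrestricted propensity and outcome functions. That argument covers independent priors on the two parts, and leaves dependent priors as a possible remedy. Zigler et al. (2013) and Saarela et al. (2016), the closest earlier work, explain and illustrate how feedback damages joint models in which the score enters the regression. Theorem 2 instead ranges over all ways of linking the two parts of a normal likelihood, and requires only approximate robustness.

The known positive results are consistent with it. Kennedy et al. (2017) estimate the GPS separately. Ray and van der Vaart (2020) and Breunig et al. (2025) assume smoothness of the regression, and their propensity-adjusted priors use a pilot estimate.

It is known that a regression whose residuals are nearly orthogonal to a whole class of inverse propensity weights can stand in for propensity weighting (Kim et al., 2022). Theorem 3 uses this idea. Such orthogonality is tied to agnostic learning (Hébert-Johnson et al., 2018), and reductions from sparse parity are standard in that field (Klivans and Kothari, 2014; Goel et al., 2019). The Parseval argument in Theorem 2(b) comes from Kearns (1998) and Blum et al. (1994). The new step is Theorem 1: although the data identify the one relevant weight, a joint fit must accommodate the whole class.

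## 4 General likelihoods for bounded responses

Theorem 1 uses a normal likelihood and large regression functions. For exact robustness without a penalty, neither is needed.

Let $z=(d,x)$, and let $\lambda$ be the product of a measure on doses and an arbitrary covariate law. Let $\{\pi_\alpha\}$ be a GPS model indexed by an open connected set $\mathcal A\subseteq\mathbb R^r$. The response takes values in a Borel subset of $[-1,1]$ and is modelled on a set $\mathcal C$ of values of $z$, with $\lambda(\mathcal C)<\infty$. Given a bounded weight $w$ on $\mathcal C$, put

$$\psi=\int_{\mathcal C}w\,m\,\mathrm d\lambda,\qquad\kappa_\alpha=w/\pi_\alpha .$$

We make two assumptions on the GPS.

(G1) $H(\alpha,\beta)=\int\pi_\alpha\log(\pi_\alpha/\pi_\beta)\,\mathrm d\lambda$ is smooth, and $\mathcal I(\beta)=\nabla_2^2H(\beta,\beta)$ is positive definite. Convergence $\pi_{\beta_n}\to\pi_\beta$ in $L^1$ implies $\beta_n\to\beta$.

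(G2) The map $\alpha\mapsto\log\pi_\alpha$ is real analytic into $L^\infty(\mathcal C)$.

A law is now a pair $P=(\alpha,\nu)$, where $\nu_z$ is any conditional distribution of the response, with mean $m_P(z)$. A joint model $\mathcal Q$ is any set of such pairs $Q=(\beta,q)$. Put

$$\mathrm{KL}(P,Q)=H(\alpha,\beta)+\int_{\mathcal C}\pi_\alpha\,\mathrm{KL}(\nu_z,q_z)\,\mathrm d\lambda,\qquad V(P)=\inf_{Q\in\mathcal Q}\mathrm{KL}(P,Q).$$

A *fit* is a minimizer with finite divergence.

**Theorem 4.** (Exact robustness forces simultaneous balance). *Assume (G1) and (G2). Suppose that, for some $\delta>0$, every $P$ with $V(P)<\delta$ has a fit $Q$ with $\psi(Q)=\psi(P)$. Then for every $P$ and every fit $Q$ of $P$,*

$$\mathbb E_P[\kappa_\gamma\,(m_P-m_Q)]=0\qquad\text{for all }\gamma\in\mathcal A .$$

The proof combines the exponential tilts of targeted learning (van der Laan and Rubin, 2006) with the method of Nagumo (1942) and Bony (1969) for showing that a set is invariant under a flow.

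**Proof.** Write $\mathcal K(q,q')=\int_{\mathcal C}\mathrm{KL}(q_z,q'_z)\,\mathrm d\lambda$ and $\langle\rho,h\rangle_q=\iint\rho h\,\mathrm dq_z\,\mathrm d\lambda$. The letter $C$ denotes constants that do not depend on the competitor $Q'$.

Let $a\in\mathbb R^r$, and let $\rho(z,y)$ be bounded below, with $\int\rho\,\mathrm dq_z=0$ and $\langle|\rho|,\log(1+|\rho|)\rangle_q<\infty$. Call $(a,\rho)$ a *normal* at $Q=(\beta,q)\in\mathcal Q$ if

$$a^{\sf T}\Delta-\langle\rho,\log(\mathrm dq/\mathrm dq')\rangle_q\le C\{|\Delta|^2+\mathcal K(q,q')\}\tag{6}$$

for all $Q'=(\beta',q')\in\mathcal Q$ with $\Delta=\beta'-\beta$ small and $\mathcal K(q,q')<\infty$. Young's inequality $uv\le u\log u-u+e^v$ shows that the bracket is well defined in $(-\infty,\infty]$. To each normal associate

$$\bar\rho(z)=\int y\rho\,\mathrm dq_z,\qquad F(\gamma)=\int\kappa_\gamma\bar\rho\,\mathrm d\lambda .$$

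*Step 1: fits give normals.* Let $\mathrm{KL}(P,Q)<\infty$ and $\rho=\pi_\alpha(\mathrm d\nu/\mathrm dq-1)$. Whenever $\mathcal K(q,q')<\infty$,

$$\begin{aligned}\mathrm{KL}(P,Q')-\mathrm{KL}(P,Q)={}&H(\alpha,\beta')-H(\alpha,\beta)\\&+\int\pi_\alpha\mathrm{KL}(q_z,q'_z)\,\mathrm d\lambda+\langle\rho,\log(\mathrm dq/\mathrm dq')\rangle_q .\end{aligned}\tag{7}$$

If $Q$ is a fit, the left side is nonnegative. Hence $(-\nabla_2H(\alpha,\beta),\rho)$ is a normal at $Q$, with $\bar\rho=\pi_\alpha(m_P-m_Q)$. It suffices to prove that $F\equiv0$ for every normal.

*Step 2: normals come from fits.* Let $(a,\rho)$ be a normal at $Q$. Since $\nabla_1\nabla_2H(\beta,\beta)=-\mathcal I$, the implicit function theorem gives

$$\alpha_s=\beta+s\,\mathcal I^{-1}a+O(s^2)\quad\text{with}\quad\nabla_2H(\alpha_s,\beta)=-sa .$$

For small $s>0$, define $P_s=(\alpha_s,\nu_s)$ by $\mathrm d\nu_s=(1+s\rho/\pi_{\alpha_s})\,\mathrm dq$. Then $\nu_s\ge q/2$, so $\mathrm{KL}(P_s,Q')<\infty$ implies $\mathcal K(q,q')<\infty$. For $\beta'$ in a fixed small neighbourhood of $\beta$, (6) and (7) give

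$$\mathrm{KL}(P_s,Q')-\mathrm{KL}(P_s,Q)\ge(c-Cs)\{|\Delta|^2+\mathcal K(q,q')\}$$

for some $c>0$. Outside that neighbourhood, $H(\alpha_s,\beta')$ is bounded away from zero, by (G1) and Pinsker's inequality. Also $\mathrm{KL}(P_s,Q)\to0$ by dominated convergence.

So for small $s$, $V(P_s)<\delta$ and $Q$ is the only fit of $P_s$. As $\psi(P_s)-\psi(Q)=sF(\alpha_s)$, the hypothesis gives

$$F(\alpha_s)=0\qquad\text{for all small }s>0.\tag{8}$$

*Step 3: the model is closed under tilting.* Let $u_\gamma$ be a partial derivative of $\kappa_\gamma$ in $\gamma$, of any order including zero. Suppose that $\int u_\beta\bar\rho\,\mathrm d\lambda=0$ for every normal at every $(\beta,q)\in\mathcal Q$. Define $T_t(\beta,q)=(\beta,q^t)$, where $\mathrm dq^t_z\propto e^{tu_\beta(z)y}\,\mathrm dq_z$. We claim that $T_t\mathcal Q\subseteq\mathcal Q$ for all real $t$.

Fix $Q\in\mathcal Q$, let $m^t$ be the mean of $q^t$, and put $v(t)=V(T_tQ)$. For $Q'$ with $h(t)=\mathrm{KL}(T_tQ,Q')$ finite,

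$$h'(t)=\iint\pi_\beta u_\beta\,(y-m^t)\log(\mathrm dq^t/\mathrm dq')\,\mathrm dq^t_z\,\mathrm d\lambda .$$

In terms of densities, $q^t\log(q^t/q')-q^t+q'$ is nonnegative and integrates to the divergence. Therefore

$$\Big|h'(t)-\int u_\beta\pi_\beta(m^t-m_{Q'})\,\mathrm d\lambda\Big|\le2\|u_\beta\|_\infty h(t).\tag{9}$$

In particular $|h'|\le C(1+h)$ uniformly in $Q'$, so $v$ is locally Lipschitz.

Take a point where $v$ is small and differentiable, and let $Q'$ be a fit of $T_tQ$. Then $v'(t)=h'(t)$. By Step 1 and our supposition, the integral in (9) vanishes when $u_\beta$ is replaced by $u_{\beta'}$. By (G1) and Pinsker's inequality, both $|\beta-\beta'|$ and $\int\pi_\beta|m^t-m_{Q'}|\,\mathrm d\lambda$ are at most $C\sqrt{v(t)}$.

Hence $|v'|\le Cv$ almost everywhere while $v$ is small. Since $v(0)=0$, Gronwall's inequality gives $v\equiv0$. The infimum is attained, so $T_tQ\in\mathcal Q$.

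*Step 4: tilting shears the normals.* Keep the supposition of Step 3. Let $(a,\rho)$ be a normal at $Q$, and put $U(\gamma)=\int u_\gamma\bar\rho\,\mathrm d\lambda$. Let $\omega\propto e^{-tu_\beta y}$ be the density $\mathrm dq/\mathrm dq^t$, which is bounded. We claim that

$$(a-t\nabla U(\beta),\ \rho\omega)\ \text{ is a normal at }T_tQ .$$

It has the same $\beta$ and $\bar\rho$ as the original normal, and so the same $F$.

Take a competitor $Q'$ with $\mathcal K(q^t,q')<\infty$, and let $(\beta',q'')=T_{-t}Q'\in\mathcal Q$. Then $\mathrm dq''\propto\omega e^\zeta\,\mathrm dq'$, where $\zeta=-t(u_{\beta'}-u_\beta)y$ and $\|\zeta\|_\infty\le C|\Delta|$. Normalizing factors depend only on $z$, so they integrate to zero against $\rho$. Thus

$$\langle\rho,\log(\mathrm dq/\mathrm dq'')\rangle_q=\langle\rho\omega,\log(\mathrm dq^t/\mathrm dq')\rangle_{q^t}+t\{U(\beta')-U(\beta)\}.$$

For finite measures put $\Phi(\mu,\mu')=\int\{\mu\log(\mu/\mu')-\mu+\mu'\}$. Its integrand is nonnegative, and $\mathrm{KL}(q_z,q''_z)\le\Phi(q_z,cq''_z)$ for every $c>0$. At each $z$ we therefore have

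$$\begin{aligned}\mathrm{KL}(q,q'')&\le\|\omega\|_\infty\,\Phi(q^t,e^\zeta q')\\&=\|\omega\|_\infty\Big\{\mathrm{KL}(q^t,q')+\int\zeta\,\mathrm d(q'-q^t)+\int(e^\zeta-1-\zeta)\,\mathrm dq'\Big\}.\end{aligned}$$

Pinsker's inequality now gives $\mathcal K(q,q'')\le C\{\mathcal K(q^t,q')+|\Delta|^2\}$. Applying (6) to $(\beta',q'')$ proves the claim.

*Step 5: induction.* We show that, for every normal at every $(\beta,q)\in\mathcal Q$, all derivatives of $F$ vanish at $\beta$. Order zero follows from (8).

Suppose that the claim holds for all orders below $j$, and fix a normal. Let $\Omega(h)$ be the $j$th derivative of $F$ at $\beta$ in the direction $h$. Expanding (8) gives $\Omega(\mathcal I^{-1}a)=0$.

Let $E$ be the span of the vectors $\nabla\partial^iF(\beta)$, over multi-indices with $|i|=j-1$. By the induction hypothesis, Steps 3 and 4 apply to each $u=\partial^i\kappa$. Using them repeatedly, we can replace $a$ by $a+e$ for any $e\in E$, without changing $\beta$ or $F$. Hence $\Omega\{\mathcal I^{-1}(a+e)\}=0$ for all $e\in E$. Since $\Omega$ is a homogeneous polynomial, it vanishes on $\mathcal I^{-1}E$.

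By the definition of $E$, adding a vector of $E^\perp$ to the argument of $\Omega$ does not change its value. Because $\mathcal I$ is positive definite, $\mathbb R^r=\mathcal I^{-1}E\oplus E^\perp$. Thus $\Omega\equiv0$, which completes the induction. By (G2), $F$ is analytic on the connected set $\mathcal A$, so $F\equiv0$. ∎

**Corollary 2.** (The normal linear GPS). *Let $\pi_\alpha=\phi(d-\alpha^{\sf T}x)$ with $\alpha$ unrestricted. Suppose that $X$ is bounded, includes an intercept and has nonsingular second moment matrix. Let $w=I_q$, and let $\mathcal C$ be a bounded dose range containing the stratum. Under the hypothesis of Theorem 4, every fit has $m_Q=m_P$ almost everywhere on the stratum.*

**Proof.** Here $H$ is a positive definite quadratic form in $\alpha-\beta$, and (G1) and (G2) hold. By Theorem 4, the signed measure $\mathrm d\mu=I_q\pi_\alpha(m_P-m_Q)\,\mathrm d\lambda$ annihilates $g(d-\gamma^{\sf T}x)$ for every $\gamma$.

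As in Leshno et al. (1993), differentiate in the slopes at zero. Write $g(d)=\mathbb Ee^{dU}$ with $U$ standard normal. For every multi-index $i$ and every intercept $\gamma_0$, this gives

$$\mathbb E\Big[U^{|i|}e^{-\gamma_0U}\int e^{dU}x^i\,\mathrm d\mu\Big]=0 .$$

By uniqueness of Laplace transforms, the inner integral vanishes for every value of $U$. All moments of $\mu$ are then zero. Since $\mu$ has bounded support, $\mu=0$. ∎

In this setting, a joint likelihood that always gets the stratum mean right must get the whole regression on the stratum right. This rules out semiparametric models as well as parametric ones, including the joint fit of a flexible function of the dose and the GPS whenever that function cannot represent every regression.

## 5 Conclusions

Estimating the GPS first is what makes augmented outcome regression both robust and cheap. In the setting of Section 2, any joint model with bias at most $\varepsilon$ that fits the null law must also fit every parity of order about $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. This determines the least cost of joint fitting up to a constant in the exponent. For bounded responses, exact robustness forces balance against the entire GPS family, whatever the form of the outcome likelihood.

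The results have limits. They concern the population target of a joint fit, so they do not cover an algorithm that stops at a local optimum or a posterior that has not concentrated. The bound on running time is conditional on the sparse parity conjecture, and the constants in Theorem 1 make it an asymptotic statement. That theorem also uses a homoscedastic normal likelihood and regressions as large as $1/\varepsilon$, while Theorem 4 removes these restrictions only for exact robustness without a penalty. A quantitative version for binary responses remains open.
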